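# Dimension-Free Completeness and Minimality of the Perturb-Softmax and Perturb-Argmax Probability Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Perturb-Softmax model represents every positive distribution on $d$ events, and its parameters are unique up to an additive constant. These facts do not say how large the parameters must be, or how accurately a distribution determines them. We answer both questions with constants that are independent of $d$ and valid up to the boundary of the simplex. For Gaussian perturbations with any covariance, the parameters are a globally Lipschitz function of the log-probabilities in the maximum norm modulo constants. The Lipschitz constant is at most $2T+13\sigma$, where $T$ is the temperature and $\sigma$ is the largest standard deviation of a difference of two perturbations. This is optimal up to a universal factor. We prove an analogous theorem for independent perturbations, and show that it fails for general log-concave ones. We also determine the curvature of every log-concave model up to a universal factor. The results extend to Perturb-Argmax, where we find the exact curvature of every Gaussian model.

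## 1 Introduction

A common way to learn a discrete distribution is to add noise $\gamma$ to a parameter vector $\theta\in\mathbb R^d$ and apply a softmax or an argmax. At temperature $T>0$ this gives

$$P(\theta)=\mathbb E\,\mathrm{softmax}\big((\theta+\gamma)/T\big).$$

Cohen Indelman and Hazan [9] studied when this representation is *complete*, so that it reaches every positive distribution, and *minimal*, so that it reaches each one only once.

Their theorems are qualitative. Brandt, Sørensen and Fosgerau [5] recently characterized when the inverse map is locally Lipschitz, with constants that depend on the model and on a compact set. Neither result controls a large vocabulary with many rare tokens, or a temperature that tends to zero.

In this work we prove global bounds. Write $\operatorname{osc}(v)=\max_i v_i-\min_i v_i$. We study the best constants $L$ and $\kappa$ for which

$$\operatorname{osc}(\theta-\tau)\le L\,\operatorname{osc}\big(\log P(\theta)-\log P(\tau)\big)\quad\text{for all }\theta,\tau, \tag{1}$$

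$$v^\top\nabla P(\theta)\,v\ge\kappa\,\operatorname{Var}_{P(\theta)}(v)\quad\text{for all }\theta,v. \tag{2}$$

Inequality (1) controls every parameter, however rare its event. Inequality (2) is a quantitative form of the strict convexity used in [9], and we call $\kappa$ the *curvature*. Our results are as follows.

| Perturbation | Result | Statement |
|---|---|---|
| Gaussian, or log-concave and $\sigma$-concentrated | $L\le 2T+13\sigma$ | Theorem 4.1 |
| Independent coordinates, arbitrary laws | $L\le 2/h$ | Theorem 4.2 |
| Log-concave | $\frac1{16S}\le\kappa\le\frac{\pi}{\sqrt3\,S}$ | Theorem 4.3 |
| Gaussian, $T=0$ | $\kappa=\sqrt{8/\pi}\,/\sigma$ | Theorem 5.2 |
| A moving average of exponentials | $L\ge2(d-1)$ | Proposition 5.3 |

Here $h$ is the curvature of a model with two events, and $S$ is the largest standard deviation of a difference of two perturbed maxima.

Section 2 reviews earlier work and Section 3 sets up the tools. Section 4 treats Perturb-Softmax. Section 5 treats Perturb-Argmax and gives counterexamples. Section 6 compares Gaussian and Gumbel noise. The longer proofs are in the appendix.

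## 2 Related work

The invertibility of $P$ is classical in random utility theory [13, 20] and underlies learning with perturbed optimizers [1]. Sørensen and Fosgerau [24] give necessary and sufficient conditions for arbitrary noise, and [5] does the same for local Lipschitz continuity. As [5] observes, the inverse cannot be globally Lipschitz for the Euclidean distance on the simplex. This is why (1) uses log-probabilities.

Inverting $P$ is also the dual problem of semi-discrete optimal transport, with entropic regularization when $T>0$. Maximum-norm stability is known there for bounded costs [7]. The classical projective-metric argument [12] gives constants exponential in the range of the cost divided by $T$. Theorem 4.1 allows unbounded noise, and its constant stays bounded as $T\to0$.

The closest precedents for (2) are the variance inequalities of Delalande and Mérigot [11], Delalande [10], and Chizat, Delalande and Vaškevičius [8]. They assume compact support, and their constants grow with the range of the cost or of the potentials. Letrouit and Mérigot [17] treat a class of unbounded log-concave laws with a logarithmic loss. For strongly log-concave laws, Ruan [23] and Letrouit and Manole [16] prove sharp $L^2$ stability of transport potentials in the Wasserstein distance. Such averaged estimates do not give (1).

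We borrow several ideas. Prékopa's theorem is applied to this dual problem in [8, 10, 23]. The passage from concentration to an entropy bound follows Bobkov and Götze [3]. Theorem 4.2 is in the spirit of the tensorization theorem of Bobkov and Houdré [4]. Theorem 4.3 is an analogue of E. Milman's theorem [19] that concentration implies a spectral gap under convexity. Theorem 4.5 uses the localization method of [18, 21].

## 3 Background

Let $d\ge2$, let $\Delta$ be the probability simplex, and let $\operatorname{ri}\Delta$ be the set of positive distributions. We assume $T>0$ until Section 5.

### 3.1 Completeness and minimality

Put $\ell(z)=T\log\sum_i e^{z_i/T}$ and $s(z)=\nabla\ell(z)$. We abbreviate $s=s(\theta+\gamma)$ and $p=P(\theta)$. The function $f(\theta)=\mathbb E[\ell(\theta+\gamma)-\ell(\gamma)]$ is finite, smooth and convex for every law of $\gamma$. Its gradient is $P$, and its Hessian $H$ satisfies

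$$v^\top Hv=\frac1T\,\mathbb E\operatorname{Var}_s(v)=\sum_{i<j}w_{ij}(v_i-v_j)^2,\qquad w_{ij}=\frac{\mathbb E[s_is_j]}{T}>0. \tag{3}$$

The following statement is known; see [20, 24].

**Proposition 3.1.** *The map $P$ induces a diffeomorphism from $\mathbb R^d/\mathbb R\mathbf 1$ onto $\operatorname{ri}\Delta$.*

*Proof.* Let $q\in\operatorname{ri}\Delta$. By bounded convergence, the convex function $f-\langle q,\cdot\rangle$ has asymptotic slope $\max_i v_i-\langle q,v\rangle>0$ in every nonconstant direction $v$. It therefore has a minimizer on the quotient, at which $P=q$. By (3), $H$ is positive definite on the quotient. This gives uniqueness and a smooth inverse. ∎

Thus a parameter set $\Theta$ is complete exactly when $\Theta+\mathbb R\mathbf 1=\mathbb R^d$. The condition in [9, Theorem 4.1], that $\Theta$ is convex with unbounded margins $\theta_i-\max_{j\ne i}\theta_j$, does not suffice. The half-space $\{\theta\in\mathbb R^3:\theta_1+\theta_2\le2\theta_3\}$ satisfies that condition and is incomplete.

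The two sets recommended in [9], $\{\sum_i\theta_i=0\}$ and $\{\theta_1=0\}$, are complete and minimal. On both, $\|\theta-\tau\|_\infty\le\operatorname{osc}(\theta-\tau)$.

### 3.2 Differential form of the two constants

The quantity $d_H(p,q)=\operatorname{osc}(\log p-\log q)$ is Hilbert's projective metric. The derivative of $\log P$ at $\theta$ is the operator

$$(A_\theta v)_i=\frac1{p_i}\sum_{j\ne i}w_{ij}(v_i-v_j)=\frac1T\Big(v_i-\frac{\mathbb E[s_i\langle s,v\rangle]}{p_i}\Big). \tag{4}$$

It is self-adjoint in $L^2(p)$, its kernel consists of the constants, and $\langle p,A_\theta v\rangle=0$. If $\lambda(\theta)$ is its least positive eigenvalue, then $\kappa=\inf_\theta\lambda(\theta)$.

**Lemma 3.2.** *The constant $L$ is the least number with $\operatorname{osc}(v)\le L\operatorname{osc}(A_\theta v)$ for all $\theta,v$. Moreover,*

$$\frac1\kappa\le L\le\frac{d-1}{\kappa},\qquad d_H(P(\theta),P(\tau))\le\frac2T\operatorname{osc}(\theta-\tau).$$

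The proof is in Appendix A.1.

Let $G$ be a vector of independent standard Gumbel variables, independent of $\gamma$, and put $\xi=\gamma+TG$. By the Gumbel-max identity, $P(\theta)$ is the law of $\arg\max(\theta+\xi)$. Take $v=e_i$ in (2) and send all parameters except $\theta_i,\theta_j$ to $-\infty$. This gives

$$\kappa\le\inf_t\frac{F'(t)}{F(t)(1-F(t))},\qquad F(t)=\mathbb P(\xi_j-\xi_i\le t), \tag{5}$$

with equality when $d=2$.

### 3.3 Log-concavity and concentration

We call $\gamma$ *log-concave* if it is an affine image of a vector with a log-concave density. Prékopa's theorem [22] says that marginals of log-concave functions are log-concave. Since each $s_i(\cdot)$ is log-concave, each $P_i$ is then log-concave in $\theta$. With $g=A_\theta v$, it follows that

$$\frac{d}{dt}\log P_i(\theta+tv)\le g_i,\qquad P_i(\theta+tv)\le p_ie^{tg_i}\qquad(t\ge0). \tag{6}$$

Call $F:\mathbb R^d\to\mathbb R$ *admissible* if $|F(z)-F(z')|\le\operatorname{osc}(z-z')$. A smooth function whose gradient is always a difference of two probability vectors is admissible.

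We call $\gamma$, with law $\mu$, *$\sigma$-concentrated* if every admissible $F$ is $\mu$-integrable and satisfies $\mathbb E_\mu e^{u(F-\mathbb E_\mu F)}\le e^{\sigma^2u^2/2}$ for all real $u$. The variational formula for relative entropy, optimized over $u$, then gives

$$\mathbb E_\nu F-\mathbb E_\mu F\le\sigma\sqrt{2\,\mathrm{KL}(\nu\|\mu)}. \tag{7}$$

We call $\gamma$ *strongly log-concave of width $\sigma$* if $\gamma_i=b_i+\langle y_i,X\rangle$, where $\max_{i,j}|y_i-y_j|=\sigma$ and the density of $X\in\mathbb R^n$ is $e^{-|x|^2/2}$ times a log-concave function. Every Gaussian vector has this form, with $\sigma^2=\max_{i,j}\operatorname{Var}(\gamma_i-\gamma_j)$.

By Caffarelli's theorem [6], such an $X$ is a 1-Lipschitz image of a standard Gaussian vector, under an increasing map when $n=1$. We use three standard consequences:

- The perturbation $\gamma$ is $\sigma$-concentrated.
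- Smooth functions $m$ satisfy $\operatorname{Var}m(X)\le\mathbb E|\nabla m(X)|^2$.
- If $n=1$, the density $\rho$ and distribution function $F$ of $X$ satisfy $\rho\ge\varphi(\Phi^{-1}(F))$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function.

## 4 Perturb-Softmax probability distributions

Our main theorem allows arbitrary dependence between the coordinates of the perturbation.

**Theorem 4.1 (Dimension-free completeness and minimality).** *Let $\gamma$ be log-concave and $\sigma$-concentrated. For example, $\gamma$ may be any Gaussian vector with $\operatorname{Var}(\gamma_i-\gamma_j)\le\sigma^2$ for all $i,j$.*

1. *(Completeness.) If $\Theta+\mathbb R\mathbf 1$ contains $\{\theta:\operatorname{osc}(\theta-\theta^0)\le R\}$, then $\Theta$ represents every $q\in\operatorname{ri}\Delta$ with $d_H(q,P(\theta^0))\le R/(2T+13\sigma)$.*
2. *(Minimality.) For all $\theta,\tau\in\mathbb R^d$,*

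$$\frac T2\,d_H(P(\theta),P(\tau))\le\operatorname{osc}(\theta-\tau)\le(2T+13\sigma)\,d_H(P(\theta),P(\tau)).$$

The proof is in Appendix A.2. It follows the model along the ray $\theta+tv$. Log-concavity allows the relative entropy to grow at most linearly in $t$. Concentration then bounds how far the mean of $v$ can move.

For an exchangeable perturbation, $P(0)$ is uniform. The theorem then represents any positive $q$ by parameters of range at most $(2T+13\sigma)\log(\max_i q_i/\min_i q_i)$.

Gumbel noise is not $\sigma$-concentrated for any $\sigma$, and nonconstant discrete noise is not log-concave. The next theorem covers both. Let $h_i$ be the curvature of the two-event model with perturbation $(\gamma_i,0)$:

$$h_i=\inf_{c>0}\frac{\mathbb E[U_c(1-U_c)]}{T\,\mathbb E[U_c]\,\mathbb E[1-U_c]},\qquad U_c=\frac{e^{\gamma_i/T}}{c+e^{\gamma_i/T}}.$$

**Theorem 4.2 (Independent perturbations).** *Let $\gamma_1,\dots,\gamma_d$ be independent and put $h=\min_i h_i$. Then $L\le2/h$. If the coordinates have a common law with $\mathbb Ee^{\gamma_1/T}<\infty$, and $L_d$ denotes the constant for $d$ events, then*

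$$1/h\le\sup_d L_d\le2/h.$$

The proof is in Appendix A.3. When $h>0$, both conclusions of Theorem 4.1 follow with $2/h$ in place of $2T+13\sigma$.

For example, suppose $\gamma_i$ lies in an interval of length $r$. Then $U_c\ge e^{-r/T}\mathbb EU_c$, so $h_i\ge e^{-r/T}/T$.

For log-concave coordinates we use Bobkov's bound [2]: a log-concave distribution function $F$ with variance $a^2$ satisfies $F'\ge\min(F,1-F)/(\sqrt3\,a)$. By the equality case of (5), independent log-concave coordinates therefore give

$$L\le2\sqrt{3\max_i\operatorname{Var}\gamma_i+\pi^2T^2}. \tag{8}$$

This includes Gumbel-Softmax.

We turn to the curvature, for which log-concavity alone is enough. Define

$$S^2=\sup_{\theta,\tau}\operatorname{Var}\Big(\max_i(\tau_i+\xi_i)-\max_i(\theta_i+\xi_i)\Big).$$

**Theorem 4.3 (Curvature of log-concave models).** *Every perturbation satisfies $\kappa\le\pi/(\sqrt3\,S)$. Every log-concave perturbation satisfies $\kappa\ge1/(16S)$.*

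The proof, in Appendix A.4, applies (6) along an eigenvector of $A_\theta$.

To make this explicit, let $C_d$ be the least constant such that $\operatorname{Var}m(X)\le C_d\,\mathbb E|\nabla m(X)|^2$ for all smooth $m$ and all log-concave $X$ with identity covariance in dimension at most $d$.

**Corollary 4.4.** *Put $V=\max_{i,j}\operatorname{Var}(\gamma_i-\gamma_j)$. Every perturbation satisfies*

$$L\ge1/\kappa\ge\sqrt{T^2+3V/\pi^2}.$$

*Every log-concave perturbation satisfies $1/\kappa\le16\sqrt{\pi^2T^2/3+C_dV}$.*

*Proof.* Let $D$ be the difference of maxima in the definition of $S$. For $\tau=ne_i$ and $\theta=ne_j$, we have $D\to\xi_i-\xi_j$ as $n\to\infty$. Fatou's lemma, applied to two independent copies, gives $S^2\ge V+\pi^2T^2/3$. The first claim follows from Theorem 4.3 and Lemma 3.2.

A constant perturbation has $\kappa=1/T$, so Theorem 4.3 gives $\operatorname{Var}(D\mid\gamma)\le\pi^2T^2/3$. Also, $\mathbb E[D\mid\gamma]=\ell(\tau+\gamma)-\ell(\theta+\gamma)$ is admissible. Write $\gamma$ as an affine image of a log-concave $X$ with identity covariance. This conditional mean is $\sqrt V$-Lipschitz in $X$, so its variance is at most $C_dV$. Hence $S^2\le\pi^2T^2/3+C_dV$. ∎

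The first claim shows that Theorem 4.1 is optimal up to a universal factor for every Gaussian perturbation. The same holds for (8) for every independent log-concave perturbation.

Klartag [14] proved $C_d=O(\log d)$. The recent proof of the Kannan–Lovász–Simonovits conjecture presented in the preprint [15] gives $C_d=O(1)$. With that result, every log-concave model has curvature of order $1/(T+\sqrt V)$. Nothing else in this paper depends on [15].

For Gaussian noise we obtain better constants directly.

**Theorem 4.5 (Curvature of Gaussian-Softmax).** *If $\gamma$ is strongly log-concave of width $\sigma$, then*

$$\frac1\kappa\le T+\min\Big\{\sqrt{\frac\pi8}\,\sigma,\ \frac{\sigma^2}{4T}\Big\}.$$

*If $\gamma$ is Gaussian and $\sigma^2=V$, then also $1/\kappa\ge\max\{T,\sqrt{\pi/8}\,\sigma\}$.*

The proof is in Appendix A.5. The two bounds meet as $T\to0$. We do not determine the exact constant for $T>0$. Applied to $(\gamma_i,0)$ and combined with Theorem 4.2, the theorem gives $L\le2T+\sqrt{\pi/2}$ for independent standard Gaussians.

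## 5 Perturb-Argmax probability distributions

Assume that no difference $\gamma_i-\gamma_j$ with $i\ne j$ has an atom. Let $P^0(\theta)$ be the law of $\arg\max(\theta+\gamma)$. By bounded convergence, $P(\theta)\to P^0(\theta)$ as $T\to0$.

The map $P^0$ may have zero coordinates and need not be smooth. Let $L^0$ be the best constant in (1) over pairs with $P^0(\theta),P^0(\tau)\in\operatorname{ri}\Delta$. Let $\kappa^0$ be the best constant in

$$\langle P^0(\theta+v)-P^0(\theta),v\rangle\ge\kappa^0\int_0^1\operatorname{Var}_{P^0(\theta+tv)}(v)\,dt\quad\text{for all }\theta,v. \tag{9}$$

For a smooth map, (9) is equivalent to (2). Both (1) and (9) pass to pointwise limits, so

$$L^0\le\liminf_{T\to0}L,\qquad\kappa^0\ge\limsup_{T\to0}\kappa. \tag{10}$$

**Theorem 5.1 (Completeness and minimality of Perturb-Argmax).** *If $\gamma$ is log-concave and $\sigma$-concentrated, then $L^0\le13\sigma$. If its coordinates are independent and log-concave, then $L^0\le2\sqrt{3\max_i\operatorname{Var}\gamma_i}$. In either case, every positive distribution has exactly one parameter vector modulo constants.*

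*Proof.* The bounds follow from (10), Theorem 4.1 and (8), and they imply uniqueness. Since ties have probability zero, the convex function $\mathbb E[\max(\theta+\gamma)-\max\gamma]$ is differentiable with gradient $P^0$. The minimization argument of Proposition 3.1 gives existence. ∎

This covers singular Gaussian laws and uniform noise. In particular, the failure of minimality for uniform noise shown in [9] occurs only on the boundary of the simplex.

**Theorem 5.2 (Curvature of Perturb-Argmax).** *Let $S^0$ be defined as $S$, with $\xi=\gamma$. Then $\kappa^0\le\pi/(\sqrt3\,S^0)$, and for log-concave $\gamma$ also $\kappa^0\ge1/(16S^0)$. For Gaussian $\gamma$, in every dimension and with any covariance,*

$$\kappa^0=\frac{\sqrt{8/\pi}}{\sigma},\qquad\sigma^2=\max_{i,j}\operatorname{Var}(\gamma_i-\gamma_j).$$

*Proof.* The general upper bound is proved in Appendix A.4. A difference of maxima is admissible, so $S\le S^0+T(\mathbb E\operatorname{osc}(G)^2)^{1/2}$. Both lower bounds now follow from (10) and Theorems 4.3 and 4.5.

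For the Gaussian upper bound, choose $i,j$ attaining $\sigma$. Take $v=ue_i$ in (9), with $u>0$, and send the other $d-2$ parameters to $-\infty$. The distribution function $F$ of $\gamma_j-\gamma_i$ then satisfies

$$F(t+u)-F(t)\ge\kappa^0\int_t^{t+u}F(1-F).$$

Letting $u\to0$ at the median gives $1/(\sigma\sqrt{2\pi})\ge\kappa^0/4$. ∎

Thus the worst-case curvature of a Gaussian-Argmax model is exactly that of its noisiest pair of events.

### 5.1 Dimension dependence for general log-concave perturbations

The concentration assumption in Theorem 4.1 and the independence assumption in (8) cannot be removed.

**Proposition 5.3.** *Let $E_1,\dots,E_{d+1}$ be independent standard exponential variables and put $\gamma_k=3E_k+E_{k+1}$. Then $\gamma$ is log-concave and $V\le20$. Nevertheless, $L\ge2(d-1)$ for every $0<T\le1$, and $L^0\ge2(d-1)$.*

The proof is in Appendix A.6. Products of standard exponential laws have Poincaré constant 4, so the proof of Corollary 4.4 gives $S^2\le80+\pi^2/3$ here. The curvature is therefore bounded below uniformly in $d$, and the bound $L\le(d-1)/\kappa$ is attained up to a universal factor. In particular, Theorem 4.1 does not follow from a curvature bound.

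### 5.2 Discrete perturbations at low temperature

Log-concavity cannot be removed from Theorem 4.1 either. Let $d=2$ and let $\gamma_1,\gamma_2$ be independent random signs. This perturbation is 2-concentrated by Hoeffding's lemma. In (5) we have $F'(1)\le e^{-1/T}/T$, while $F(1)\to3/4$ as $T\to0$. Hence $L\ge1/\kappa\to\infty$.

## 6 Gaussian versus Gumbel perturbations

The experiments in [9] favor Gaussian over Gumbel noise. The curvature allows a rigorous comparison for one fitting procedure. Consider the Sinkhorn update $\theta\leftarrow\theta+T(\log q-\log P(\theta))$ for a target $q$. Its derivative at the solution is $I-TA_\theta$. By (3) and the law of total variance, the eigenvalues of $TA_\theta$ lie in $[0,1]$. The worst local convergence factor over all targets, modulo constants, is therefore $1-T\kappa$.

At $T=1$, Theorem 4.5 gives $\kappa\ge2/3$ for standard Gaussian noise. For standard Gumbel noise, $\xi_j-\xi_i$ is a sum of two independent logistic variables. Its density at zero is $1/6$, so (5) gives $\kappa\le2/3$. The Gaussian worst-case factor is thus at least as good in every dimension.

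At $T=0$, standard Gaussian noise has $\kappa^0=2/\sqrt\pi\approx1.13$, while standard Gumbel noise has $\kappa^0=1$. This advantage comes from the smaller Gaussian variance. Since $S^0\ge\sqrt V$, every perturbation satisfies $\kappa^0\sqrt V\le\pi/\sqrt3\approx1.81$. Gumbel noise attains this bound, whereas Gaussian noise gives $\sqrt{8/\pi}\approx1.60$.

These comparisons concern worst-case curvature. They make no claim about the stochastic optimizers used in [9].

## Appendix

### A.1 Proof of Lemma 3.2

By Proposition 3.1, $\log P$ is a diffeomorphism of the normed space $(\mathbb R^d/\mathbb R\mathbf 1,\operatorname{osc})$ onto itself. The Lipschitz constant of its inverse is $\sup_\theta\|A_\theta^{-1}\|$, which is the first claim. Testing on eigenvectors gives $L\ge1/\kappa$. The last expression in (4) gives $\operatorname{osc}(A_\theta v)\le2\operatorname{osc}(v)/T$, and integration gives the bound on $d_H$.

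For the remaining inequality, order the coordinates so that $v_1\ge\dots\ge v_d$. Put $g=A_\theta v$, $B=\{1,\dots,k\}$ and $\beta=p(B)(1-p(B))$, where $k<d$. Since $\langle p,g\rangle=0$,

$$\beta\operatorname{osc}(g)\ge\sum_{i\in B}p_ig_i=\sum_{i\in B,\,j\notin B}w_{ij}(v_i-v_j)\ge(v_k-v_{k+1})\,\kappa\beta.$$

The last step uses (2) for the vector $\mathbf 1_B$. Divide by $\beta$ and sum over $k$. ∎

### A.2 Proof of Theorem 4.1

By Proposition 3.1 and Lemma 3.2, it suffices to show that

$$\operatorname{osc}(v)\le(2T+13\sigma)\operatorname{osc}(A_\theta v).$$

Fix $\theta$ and a nonconstant $v$, normalized by $\langle p,v\rangle=0$. Put

$$g=A_\theta v,\qquad a=\max_i g_i,\qquad a'=-\min_i g_i,\qquad b=a+a'.$$

Since $g\ne0$ and $\langle p,g\rangle=0$, both $a$ and $a'$ are positive. For $t>0$ define

$$q_t=P(\theta+tv),\qquad\delta_t(z)=\ell(\theta+tv+z)-\ell(\theta+z),\qquad N(t)=\mathbb E_\mu\delta_t.$$

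The function $\delta_t$ is admissible, and $N'(t)=\langle q_t,v\rangle$. By (6),

$$K(t):=\mathrm{KL}(q_t\|p)\le t\langle q_t,g\rangle\le ta. \tag{11}$$

**Step 1: small $t$.** Let $\varepsilon$ be the total variation distance between $q_t$ and $p$. Pinsker's inequality and (11) give

$$2\varepsilon^2\le K(t)\le t\langle q_t-p,g\rangle\le tb\varepsilon.$$

Hence $\varepsilon\le tb/2$, and $N'(t)=\langle q_t-p,v\rangle\le tb\operatorname{osc}(v)/2$. Integrating up to $t_0=1/b$ yields

$$N(t_0)/t_0\le\operatorname{osc}(v)/4. \tag{12}$$

**Step 2: larger $t$.** Consider the joint laws

$$\Pi(dz,i)=\mu(dz)\,s_i(\theta+z),\qquad\Pi'(dz,i)=\frac{q_{t,i}}{p_i}\,\Pi(dz,i).$$

Their second marginals are $p$ and $q_t$. Disintegrate $\Pi'(dz,i)=\nu(dz)\,r_i(z)$. By the chain rule,

$$K(t)=\mathrm{KL}(\Pi'\|\Pi)=\mathrm{KL}(\nu\|\mu)+\mathbb E_\nu\mathrm{KL}(r\|s).$$

Each term on the right is therefore at most $K(t)$. Jensen's inequality gives, for every $z$,

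$$\delta_t(z)=T\log\sum_i s_ie^{tv_i/T}\ge t\langle r,v\rangle-T\,\mathrm{KL}(r\|s).$$

Integrate against $\nu$ and apply (7):

$$tN'(t)-TK(t)\le\mathbb E_\nu\delta_t\le N(t)+\sigma\sqrt{2K(t)}.$$

Together with (11), this gives

$$\Big(\frac{N(t)}t\Big)'\le\sigma\sqrt{2a}\;t^{-3/2}+\frac{Ta}t.$$

Integrate from $t_0$ to $t_1=t_0e^{\sigma/T}$ and use (12):

$$\frac{N(t_1)}{t_1}\le\frac{\operatorname{osc}(v)}4+2\sigma\sqrt{2ab}+\sigma a. \tag{13}$$

**Step 3: individual coordinates.** Let $\mu_i=(s_i/p_i)\mu$ and $k_i=\mathrm{KL}(\mu_i\|\mu)$, which is finite. The function $z\mapsto T\log s_i(\theta+z)$ has gradient $e_i-s$, so it is admissible. By Jensen's inequality and (7),

$$k_i=\mathbb E_{\mu_i}\log s_i-\log p_i\le\mathbb E_{\mu_i}\log s_i-\mathbb E_\mu\log s_i\le\frac\sigma T\sqrt{2k_i}.$$

Thus $\sqrt{2k_i}\le2\sigma/T$, however small $p_i$ is.

Convexity of $\ell$ gives $\langle s,v\rangle\le\delta_{t_1}/t_1$. By (4) and another application of (7),

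$$v_i=Tg_i+\mathbb E_{\mu_i}\langle s,v\rangle\le Ta+\frac{N(t_1)}{t_1}+\frac{2\sigma^2}{Tt_1}.$$

The last term equals $2\sigma b\,(\sigma/T)e^{-\sigma/T}$, which is at most $2\sigma b/e$. With (13), we obtain

$$\max_i v_i\le\frac{\operatorname{osc}(v)}4+(T+\sigma)a+2\sigma\sqrt{2ab}+\frac{2\sigma b}e.$$

The same inequality holds for $-v$, with $a'$ in place of $a$. Add the two and use $\sqrt a+\sqrt{a'}\le\sqrt{2b}$:

$$\tfrac12\operatorname{osc}(v)\le\big(T+(5+4/e)\sigma\big)\,b.$$

Since $10+8/e<13$, the theorem follows. ∎

### A.3 Proof of Theorem 4.2

Put $X_k=e^{(\theta_k+\gamma_k)/T}$ and fix $i\ne j$. Write $x=X_i$, $y=X_j$ and $R=\sum_{k\ne i,j}X_k$. Let $x',y'$ be copies of $x,y$, independent of each other and of everything else.

We have $s_i=\frac{x}{x+R}(1-s_j)$. Condition on $(x,R)$ and apply the definition of $h_j$. This gives the first inequality below. Exchanging the roles of $i$ and $j$ and renaming the copies gives the second:

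$$w_{ij}\ge h\,\mathbb E\frac{xy'}{(x+y+R)(x+y'+R)},\qquad w_{ij}\ge h\,\mathbb E\frac{xy'}{(x+y'+R)(x'+y'+R)}.$$

Add them and use $(x+y+R)+(x'+y'+R)\ge x+y'+R$:

$$2w_{ij}\ge h\,\mathbb E\frac{xy'}{(x+y+R)(x'+y'+R)}=h\,\mathbb E\big[\mathbb E(s_i\mid R)\,\mathbb E(s_j\mid R)\big]\ge h\,p_ip_j.$$

The last step is Chebyshev's association inequality, since both conditional means decrease in $R$.

Now let $i$ maximize $v$ and let $j$ minimize it. By (4),

$$(A_\theta v)_i\ge\frac h2\big(v_i-\langle p,v\rangle\big),\qquad(A_\theta v)_j\le\frac h2\big(v_j-\langle p,v\rangle\big).$$

Subtracting and applying Lemma 3.2 gives $L\le2/h$.

For the lower bound, fix $c>0$. Take $\theta_1=0$, and choose $\theta_2=\dots=\theta_d$ so that $\mathbb E\sum_{k\ge2}X_k=c$. By the law of large numbers, $s_1\to U_c$ as $d\to\infty$. Taking $v=e_1$ in (2) and then the infimum over $c$ shows that the infimum of the curvatures over $d$ is at most $h$. Lemma 3.2 gives $\sup_dL_d\ge1/h$. ∎

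### A.4 Proof of Theorem 4.3

**Lower bound.** Let $A_\theta v=\lambda v$, with $\lambda=\lambda(\theta)>0$ and $v\ne0$. Then $\langle p,v\rangle=0$, so $v$ takes both signs. Replacing $v$ by $-v$ if needed, assume $p(\{i:v_i>0\})\le1/2$.

For $r\ge0$, let $M_r$ and $I_r$ be the maximum and the maximizing index of $\theta+rv+\xi$. Put

$$a(r)=\mathbb E\,(v_{I_r})_+,\qquad b(r)=\mathbb E\,(v_{I_r})_+^2.$$

These functions are smooth and positive. By (6),

$$a'(r)\le\sum_i(v_i)_+\,P_i(\theta+rv)\,\lambda v_i=\lambda b(r).$$

Cauchy–Schwarz gives $b(0)\ge2a(0)^2$. As $r\to\infty$, we have $v_{I_r}\to\max_i v_i$, so $b(r)/a(r)^2\to1$. Hence there is a largest $t\ge0$ with $b(t)\ge2a(t)^2$.

For $r>t$ we have $(1/a)'(r)\ge-2\lambda$. With $u=1/(10\lambda a(t))$, it follows that $a(t+u)\le\frac54a(t)$.

The variable $Y=(M_{t+u}-M_t)/u$ satisfies $v_{I_t}\le Y\le v_{I_{t+u}}$. It also satisfies $\operatorname{Var}(Y_+)\le\operatorname{Var}(Y)\le S^2/u^2$. Therefore

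$$2a(t)^2\le b(t)\le(\mathbb EY_+)^2+\operatorname{Var}(Y_+)\le\Big(\frac{25}{16}+100\lambda^2S^2\Big)a(t)^2.$$

Thus $\lambda S\ge\sqrt7/40>1/16$.

**Upper bound.** Assume $\kappa>0$ and fix $\theta,\tau$. Put $D=\max(\tau+\xi)-\max(\theta+\xi)$ and $F(t)=\mathbb P(D\le t)$. Define

$$B_t=\{i:\tau_i-t>\theta_i\},\qquad\eta_i(t)=\max(\theta_i,\tau_i-t).$$

Up to a null event, $D>t$ holds exactly when the maximizing index of $\eta(t)+\xi$ belongs to $B_t$. So $1-F(t)=\sum_{i\in B_t}P_i(\eta(t))$.

Outside a finite set of values of $t$, the set $B_t$ is locally constant and $\eta'(t)=-\mathbf 1_{B_t}$. Hence (2) gives $F'\ge\kappa F(1-F)$ almost everywhere. At $T=0$, the same inequality follows by differentiating (9).

Since $F$ is nondecreasing, $\log\frac F{1-F}$ increases at rate at least $\kappa$ on the interval where $0<F<1$. By the quantile transform, $D$ has the law of a $(1/\kappa)$-Lipschitz function of a standard logistic variable. That variable has variance $\pi^2/3$, so $\operatorname{Var}D\le\pi^2/(3\kappa^2)$. ∎

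### A.5 Proof of Theorem 4.5

Regard $s$ as a function of $X$, and put $m=\langle s,v\rangle$ and $Q=\operatorname{Var}_s(v)$. Then

$$\operatorname{Var}_p(v)=\mathbb EQ+\operatorname{Var}m,\qquad v^\top Hv=\mathbb EQ/T. \tag{14}$$

Along a line with unit direction $\omega$, put $z_i=\langle y_i,\omega\rangle$ and $u=\langle s,z\rangle$. We have $\operatorname{osc}(z)\le\sigma$, and the derivatives along the line satisfy

$$u'=\frac{\operatorname{Var}_s(z)}T,\qquad m'=\frac{\operatorname{Cov}_s(z,v)}T,\qquad(m')^2\le\frac{u'Q}T. \tag{15}$$

Since $\operatorname{Var}_s(z)\le\sigma^2/4$, we get $|\nabla m|^2\le\sigma^2Q/(4T^2)$. The Poincaré inequality of Section 3.3 and (14) give $1/\kappa\le T+\sigma^2/(4T)$.

For the other upper bound on $1/\kappa$, it suffices by (14) to prove

$$\operatorname{Var}m\le c\,\mathbb EQ,\qquad c=\sqrt{\pi/8}\;\sigma/T. \tag{16}$$

**Step 1: segments.** Consider a probability law on a segment whose density $\rho$, in arc length $t$, is $e^{-t^2/2}$ times a log-concave function. Let $F$ be its distribution function.

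Comparing the planar Gaussian measure of a centered square with that of its inscribed disc gives $(2\Phi(x)-1)^2\ge1-e^{-x^2/2}$. Equivalently, $\Phi(1-\Phi)\le\sqrt{\pi/8}\,\varphi$. By Section 3.3, it follows that $F(1-F)\le\sqrt{\pi/8}\,\rho$.

Write $m(x)=\text{const}+\int m'(t)\mathbf 1_{x>t}\,dt$. Minkowski's inequality, (15) and Cauchy–Schwarz give

$$\operatorname{Var}m\le\Big(\int|m'|\sqrt{F(1-F)}\Big)^2\le\frac{\sqrt{\pi/8}}T\int u'\int Q\rho.$$

Since $\int u'\le\operatorname{osc}(z)\le\sigma$, inequality (16) holds on the segment.

**Step 2: localization.** We use the following lemma of Lovász and Simonovits [18]. Suppose two integrable, lower semicontinuous functions on $\mathbb R^n$ have positive integrals. Then there are points $x_0,x_1$ and a positive affine function $l$ on $(0,1)$ such that both functions have positive integrals along $(1-t)x_0+tx_1$ against $l(t)^{n-1}dt$.

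The density of $X$ is proportional to $\rho_X=e^{-|x|^2/2-W(x)}$, with $W$ convex and lower semicontinuous. Such a $W$ is an increasing limit of maxima of finitely many affine functions. Since $m$ and $Q$ are bounded, dominated convergence lets us assume that $W$ is finite and continuous.

Suppose (16) fails. Shift and rescale $v$ so that $\mathbb Em=0$ and $|m|\le1$. Both functions $(m^2-cQ\pm m)\rho_X$ then have positive integrals. The lemma yields a probability law $\nu$, either a point mass or a law as in Step 1, with

$$\mathbb E_\nu(m^2-cQ)>|\mathbb E_\nu m|\ge(\mathbb E_\nu m)^2.$$

So $\operatorname{Var}_\nu m>c\,\mathbb E_\nu Q$, which is impossible in either case. This proves (16).

**Step 3: the Gaussian lower bound.** Choose $i,j$ with $\operatorname{Var}(\gamma_i-\gamma_j)=\sigma^2$. Then $\xi_j-\xi_i$ is the sum of a Gaussian variable of variance $\sigma^2$ and an independent logistic variable of scale $T$. Its density is at most $\min\{1/(4T),\,1/(\sigma\sqrt{2\pi})\}$. Evaluating (5) at its median gives $1/\kappa\ge\max\{T,\sqrt{\pi/8}\,\sigma\}$. ∎

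### A.6 Proof of Proposition 5.3

The vector $\gamma$ is a linear image of a product of exponential laws, so it is log-concave. The variance of $\gamma_i-\gamma_j$ is 14 for adjacent indices and 20 for other distinct indices.

Fix $0\le T\le1$ and $c\in\{0,2\}$. For $r>0$, define parameters by

$$\theta_1=0,\qquad\theta_{k-1}-\theta_k=a_k:=4^kr+c\quad(2\le k\le d).$$

Fix $k\ge2$ and condition on all random variables except $E_k$. This variable appears only in $\xi_k$, with coefficient 3, and in $\xi_{k-1}$, with coefficient 1. Thus $k$ beats $k-1$ exactly when

$$E_k>\frac{a_k-W_k}2,\qquad W_k=E_{k+1}-3E_{k-1}+T(G_k-G_{k-1}).$$

For any other competitor $j$, the threshold on $E_k$ is

$$\frac{\theta_j-\theta_k}3+O(1)\le\frac49a_k+O(1),$$

where the $O(1)$ terms do not depend on $r$.

Since $4/9<1/2$, the conditional probability that $k$ wins equals $e^{-(a_k-W_k)/2}$ for all large $r$. It is at most this value for every $r$. Also $\mathbb Ee^{W_k/2}<\infty$, because $T\le1$. By dominated convergence,

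$$e^{a_k/2}P_k(\theta)\longrightarrow\mathbb Ee^{W_k/2}\in(0,\infty)\qquad(r\to\infty),$$

and the limit does not depend on $c$. In particular, $P_1(\theta)\to1$.

Let $\theta$ and $\tau$ correspond to $c=0$ and $c=2$. Then $P_k(\tau)/P_k(\theta)\to e^{-1}$ for $k\ge2$, while $P_1(\tau)/P_1(\theta)\to1$. Hence $d_H(P(\theta),P(\tau))\to1$, whereas $\operatorname{osc}(\theta-\tau)=2(d-1)$. ∎
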